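# Convex Polynomial Cuts with Dimension-Free Error Bounds for Mixed 0–1 Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stubbs and Mehrotra used the level-$d$ relaxation of a mixed 0–1 convex program to generate a convex polynomial cut for any point outside the projection of that relaxation. We show that much more is cut off when all convex polynomials of degree at most $d+1$ are admitted. If the $n$ variables are scaled to $[0,1]$, every remaining point is the mean of a random mixed 0–1 vector that violates each inequality $a\bullet x\le b$ valid for the continuous relaxation by $O(\|a\|_1/d)$ in expectation. The constant is absolute, and the order $1/d$ is optimal for the Sherali–Adams and Stubbs–Mehrotra relaxations. Linear and sos-convex cuts can need $\Omega(n)$ levels to reach a small constant error, even in the Lasserre hierarchy. For pure 0–1 packing problems we also bound the distance to the integer hull. These results concern the strength of the cuts: at large fixed levels, deciding whether any point remains is NP-hard.

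**AMS Subject Classification:** 90C10, 90C11, 90C22, 90C25

**Key words:** Mixed integer convex programming, Convex polynomial cuts, Lift-and-project, Lasserre hierarchy

## 1. Introduction

The subject of this paper is the mixed 0–1 convex program (MICP)

$$
\left.\begin{array}{ll}
\text{minimize} & c\bullet x\\
\text{subject to} & g_i(x)\le 0,\quad i=1,\dots,m,\\
& x\in B\equiv\{0,1\}^p\times[0,1]^{n-p},
\end{array}\right\}\tag{1}
$$

in which the $g_i$ are convex and the bounded continuous variables have been scaled to $[0,1]$. The continuous relaxation $C=\{x\in[0,1]^n\mid g_i(x)\le0,\ i=1,\dots,m\}$ is assumed nonempty and closed. The integer hull, that is, the convex hull of $C\cap B$, is denoted by $\mathcal C$.

Stubbs and Mehrotra [21] extended the lift-and-project relaxations of [2, 16, 19] to (1). In [22, Theorem 6.2] they obtained a convex polynomial cut of degree $d+1$ from a projection problem over the level-$d$ relaxation. Their hypothesis is that the point to be cut off lies outside the projection of that relaxation. Such a point can also be removed by a linear cut of the same level, so the theorem leaves open whether convex polynomial cuts are stronger.

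For two classes of convex cuts they are not. Convex quadratic cuts recover a semidefinite relaxation (Fujie and Kojima [8]). Cuts that are sos-convex remove no point from the projection of the corresponding moment relaxation, by Lasserre's Jensen inequality [14]. The benchmark is therefore the Lasserre hierarchy [13], which refines the classical hierarchies [15]. It has error bounds for special problems such as knapsack [12], and at levels proportional to $n$ (Slot and Laurent [20]). In general, however, it retains a constant error for $\Omega(n)$ levels (Grigoriev [9], Schoenebeck [18]).

We show that general convex polynomial cuts pass this barrier. Our relaxations use both bounds of every variable as multipliers. The main result, Theorem 4.4, applies to every instance of (1) and every $d\ge15$. It gives a cut of degree at most $d+1$, convex on $\mathbb R^n$, under the hypothesis of [22]. It also gives such a cut for every point $\bar x$ that is not the mean of a random vector $X\in B$ satisfying

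$$
\mathbb E\,(a\bullet X-b)^+\le\frac{36\,\|a\|_1}{\lfloor (d+1)/16\rfloor}
\quad\text{for every inequality } a\bullet x\le b \text{ valid for } C. \tag{2}
$$

The factor in (2) does not depend on $n$, $p$ or the constraints. Of course, every point outside $\mathcal C$ violates some valid inequality. The content of the theorem is that the validity of the cut already follows from level $d$ of the Sherali–Adams construction. The price is that our projection problem uses the full cone of convex polynomials, for which membership is NP-hard [1].

Several ingredients are known. The projection problem is modelled on [22]. Convexification by multiples of $x_j^2-x_j$ goes back to Hammer and Rubin [10], see also [3, 6], and the concave penalty $\sum x_j(1-x_j)$ goes back to Raghavachari [17]. Hiding a difficult polynomial inside a sufficiently convex one is a device of Blekherman [4] and Ahmadi et al. [1]. To our knowledge, the cuts constructed below and their error bounds are new.

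Section 2 defines the relaxations and the projection problem. Section 3 shows that one quartic cut of level 3 can be stronger than $\Omega(n)$ Lasserre levels. Section 4 proves the main theorem and the optimality of its rate. Section 5 treats packing problems.

### 1.1. NOTATION

We write $a\bullet x$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $r^+=\max\{r,0\}$. For symmetric matrices, $Y\succeq Z$ means that $Y-Z$ is positive semidefinite. The space of polynomials in $x$ of degree at most $r$ is $\mathcal P_r$. A polynomial is identified with its coefficient vector, and a linear functional $L$ on $\mathcal P_r$ with the vector $(L(x^\alpha))_\alpha$. Evaluation at $\bar x$ is the functional $L_{\bar x}$. The functions $x_j$ and $1-x_j$, $j=1,\dots,n$, are called *bound factors*.

## 2. Relaxations of MICP

### 2.1. BACKGROUND

For $d\ge1$, the Sherali–Adams relaxation $S^d(C)$ consists of the linear functionals $L$ on $\mathcal P_{d+1}$ with $L(1)=1$ and

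$$L\big((x_j^2-x_j)q\big)=0\qquad (j\le p,\ q\in\mathcal P_{d-1}),\tag{3}$$

$$L(\beta\ell)\le0 .\tag{4}$$

In (4), $\beta$ ranges over products of at most $d$ bound factors, and $\ell$ over affine functions with $\ell\le0$ on $C$. These are the perspective constraints of [21], written with one variable for each monomial. Taking $\ell=-x_j$ and $\ell=x_j-1$ gives $0\le L(x^\alpha)\le1$, so $S^d(C)$ is compact.

A *level-$d$ relaxation* is a closed convex set $M\subseteq S^d(C)$ that contains $L_x$ for all $x\in C\cap B$. Its projection is

$$N(M)=\{(L(x_1),\dots,L(x_n))\mid L\in M\}.$$

Besides $S^d(C)$ we use two examples.

- The Stubbs–Mehrotra relaxation $M^d(C)$ adds $L(\beta q^2)\ge0$ for affine $q$ and products $\beta$ of at most $d-1$ bound factors. For $p=n$ this is the set (32) of [22]. For $p<n$ our version also uses the multipliers $1-x_j$, $j>p$, which can only tighten it.
- The relaxation $\Sigma^d(C)$ adds $L(\beta q^2)\ge0$ and $L(\beta q^2\ell)\le0$ for all polynomials $q$ such that these products have degree at most $d+1$. For linear problems it is at least as tight as the Lasserre relaxation with moments of that degree.

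An inequality $f\le0$, with $f\in\mathcal P_{d+1}$, is *generated by* $M$ if $L(f)\le0$ for all $L\in M$. It is then valid for (1). Let $K\subseteq\mathcal P_{d+1}$ be the closed cone of polynomials that are convex on $\mathbb R^n$, and put

$$J(M)=\{x\mid f(x)\le0\text{ for every } f\in K \text{ such that } f\le 0\text{ is generated by }M\}.$$

Since $K$ contains the affine functions,

$$\mathcal C\subseteq J(M)\subseteq N(M)\subseteq C .$$

In [22], convexity is enforced by making every matrix coefficient of the Hessian semidefinite. The argument of [14, Theorem 2.6] shows that such cuts cannot improve on the projection.

**PROPOSITION 2.1.** *Let $f\le0$ be generated by $M^d(C)$, and let $\nabla^2f=\sum_\alpha x^\alpha E_\alpha$ with all $E_\alpha\succeq0$. Then $f\le0$ on $N(M^d(C))$.*

*Proof.* Let $L\in M^d(C)$ have projection $\bar x$. By Taylor's formula, $f(x)-f(\bar x)-\nabla f(\bar x)\bullet(x-\bar x)$ equals

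$$\int_0^1(1-r)\,(x-\bar x)^T\nabla^2f\big((1-r)\bar x+rx\big)(x-\bar x)\,dr .$$

As $\bar x\ge0$, this is a sum of monomials of degree at most $d-1$ times squares of affine functions. Hence $f(\bar x)\le L(f)\le0$. □

Recall that $f$ is *sos-convex* if $\nabla^2 f=YY^T$ for a polynomial matrix $Y$. In that case the integral above is a sum of squares [14]. Thus sos-convex inequalities generated by $\Sigma^d(C)$ hold on $N(\Sigma^d(C))$.

### 2.2. THE PROJECTION PROBLEM

Let $M$ be a nonempty level-$d$ relaxation, and let $K^*$ be the dual cone of $K$. For $\bar x\in\mathbb R^n$ consider

$$
\left.\begin{array}{ll}
\text{minimize}&\tfrac12\|L-L_{\bar x}-\Upsilon\|^2\\
\text{subject to}&L\in M,\quad\Upsilon\in K^*.
\end{array}\right\}\tag{5}
$$

An optimal solution $(L^*,\Upsilon^*)$ exists because $M$ is compact and $K^*$ is closed. Let $f^*$ be the polynomial with coefficient vector $L_{\bar x}+\Upsilon^*-L^*$.

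**LEMMA 2.2.** *The inequality*

$$f^*(x)\le L^*(f^*)\tag{6}$$

*is convex on $\mathbb R^n$ and generated by $M$. It cuts off $\bar x$ if and only if $\bar x\notin J(M)$.*

*Proof.* Optimality gives $L(f^*)\le L^*(f^*)$ for $L\in M$, and $\Upsilon(f^*)\ge\Upsilon^*(f^*)$ for $\Upsilon\in K^*$. The first condition says that (6) is generated by $M$. The second gives $\Upsilon^*(f^*)=0$ and $f^*\in K^{**}=K$. In particular, (6) holds on $J(M)$.

Moreover, $f^*(\bar x)-L^*(f^*)=\|f^*\|^2$. If $\bar x$ satisfies (6), then $L^*=L_{\bar x}+\Upsilon^*$. Every generated convex inequality $f\le 0$ then has $f(\bar x)\le L^*(f)\le0$, so $\bar x\in J(M)$. □

It remains to determine how much smaller $J(M)$ is than $N(M)$.

## 3. Convex quartic cuts for linear problems

A polynomial of degree at most three that is convex on $\mathbb R^n$ has a constant Hessian, so Proposition 2.1 applies to it. We show that the situation changes at degree four.

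Let $p=n$ and $\xi_j=1-2x_j$. Choose $\rho n$ triples $I=(i,j,l)$ of distinct indices and signs $\chi_I$, all independently and uniformly. Consider the equations $\xi_i\xi_j\xi_l=\chi_I$. Each excludes four assignments to its variables. For every excluded assignment, impose the linear inequality on $[0,1]^n$ saying that $(x_i,x_j,x_l)$ has $\ell_1$-distance at least one from it. Let $C$ be the resulting polytope. It contains the center of the cube.

Write $v_I=(v_i,v_j,v_l)$ and

$$T(\xi)=\sum_I\chi_I\xi_i\xi_j\xi_l,\qquad
R(\xi,v)=\sum_I\chi_I(\xi_iv_jv_l+v_i\xi_jv_l+v_iv_j\xi_l).$$

Then $v^T\nabla^2T(\xi)v=2R(\xi,v)$. The next proof separates small and large entries in the manner of Kahn and Szemerédi [7].

**LEMMA 3.1.** *There is an integer $\rho$ such that, with probability tending to one as $n\to\infty$, all $\xi\in[-1,1]^n$ and $v\in\mathbb R^n$ satisfy $|T(\xi)|\le\rho n/3$ and*

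$$|R(\xi,v)|\le\frac1{100}\Big(\rho\|v\|^2+\sum_I\|v_I\|^2\Big).\tag{7}$$

*Proof.* Put $\delta=1/300$ and $\gamma=\delta^4/400$. Choose $\rho\ge81/(\delta^6\gamma^2)$ so that $h=\delta^2\rho$ is an integer. Then $h\ge2$. Two properties hold with probability tending to one.

(i) For all $u,v,w\in[-1,1]^n$ we have $|\sum_I\chi_Iu_iv_jw_l|\le3n\sqrt\rho$. It suffices to check sign vectors, and Hoeffding's inequality bounds the failure probability by $2\cdot8^n\mathrm e^{-9n/2}$.

(ii) For every set of $r$ indices, $1\le r\le\gamma n$, fewer than $hr$ triples have at least two indices in the set. For given $r$, the failure probability is at most

$$\binom nr\binom{\rho n}{hr}\Big(\frac{3r^2}{n^2}\Big)^{hr}
\le\Big[\frac{\mathrm en}r\Big(\frac{3\mathrm er}{\delta^2n}\Big)^h\Big]^r
\le\Big(\frac r{2\gamma n}\Big)^r .$$

The last expression is at most $2^{-r}$ and tends to zero for fixed $r$. So its sum over $r$ tends to zero.

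Property (i) gives the bound on $T$. To prove (7), let $\|v\|=1$ and $U=\{j\mid |v_j|>(\gamma n)^{-1/2}\}$, so that $|U|\le\gamma n$. Obtain $v'$ from $v$ by replacing with zero the entries of absolute value above $\delta^{-1}(\gamma n)^{-1/2}$. By (i),

$$|R(\xi,v')|\le9\sqrt\rho/(\delta^2\gamma)\le\delta\rho .$$

Each term of $R(\xi,v)-R(\xi,v')$ is bounded by some $|v_jv_l|$, where $j,l$ belong to a triple $I$ and $v_j$ was replaced. If $l\notin U$, then $|v_jv_l|\le\delta v_j^2\le\delta\|v_I\|^2$.

The remaining pairs form a multigraph on $U$. By (ii), every nonempty subgraph has a vertex of degree below $6h$. Removing such vertices in turn orients the edges with outdegrees at most $6h$. For an edge directed from $j$ to $l$, use $|v_jv_l|\le v_j^2/(4\delta)+\delta v_l^2$. Each triple has three pairs, so

$$|R(\xi,v)|\le\delta\rho+\frac{6h}{4\delta}+3\delta\sum_I\|v_I\|^2\le3\delta\Big(\rho+\sum_I\|v_I\|^2\Big).\qquad\square$$

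We use the following theorem of Grigoriev [9] and Schoenebeck [18]. For fixed $\rho$ there is $\gamma'>0$ such that, with probability tending to one, some linear functional $L$ on $\mathcal P_{\lfloor\gamma'n\rfloor}$ has these properties: $L(1)=1$, $L$ is nonnegative on squares, and $L$ vanishes on the multiples of $\xi_j^2-1$ and of $\xi_i\xi_j\xi_l-\chi_I$.

**THEOREM 3.2.** *There are constants $\rho,\gamma_0>0$ such that the following hold with probability tending to one.*

1. *$S^3(C)$ generates a convex quartic inequality with no solution in $\mathbb R^n$.*
2. *$\Sigma^d(C)\ne\emptyset$ for all $d\le\gamma_0n$.*
3. *For every random $X\in\{0,1\}^n$, some inequality $a\bullet x\le b$ defining $C$ has $\mathbb E(a\bullet X-b)^+\ge\|a\|_1/36$.*

*Proof.* Take $\rho$ from Lemma 3.1, and let

$$W(\xi)=\rho\|\xi\|^2+\sum_I(1+\|\xi_I\|^2)^2,\qquad f=W-17T .$$

Split an arbitrary $\xi\in\mathbb R^n$ into its entries of absolute value at most 5 and the rest. Apply (7) to one fifth of the first part, and use $|\xi_i|\le\xi_i^2/5$ for the second. This gives

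$$|R(\xi,v)|\le\frac1{20}\Big(\rho\|v\|^2+\sum_I\|v_I\|^2\Big)+\frac1{10}\sum_I\|\xi_I\|^2\|v_I\|^2 .$$

Consequently,

$$v^T\nabla^2W(\xi)v\ge2\rho\|v\|^2+4\sum_I(1+\|\xi_I\|^2)\|v_I\|^2\ge34|R(\xi,v)|,$$

and $f$ is convex. At $\xi=0$ its gradient vanishes and its value is $\rho n$. So $f>0$ everywhere.

Let $L\in S^3(C)$. By (3), $L$ depends only on the values of a polynomial on $\{0,1\}^n$, so $L(W)=17\rho n$. Let $\beta$ be the product of three bound factors that indicates an excluded assignment, and let $\ell\le0$ be the inequality excluding it. Since $\beta\ell=\beta$ on $\{0,1\}^n$, condition (4) forces $L(\beta)=0$. Hence $L(\chi_I\xi_i\xi_j\xi_l)=1$ for every $I$, and $L(f)=0$. This proves part 1.

By Farkas' lemma, every affine function nonnegative on $C$ is a nonnegative combination of $1$, bound factors, and slacks of the inequalities above. Modulo the equations, a bound factor equals its square. A slack takes the values $0$ and $2$ on the solutions of its equation, so it equals half its square. Thus every inequality defining $\Sigma^d(C)$ follows from nonnegativity on squares of degree $2d+O(1)$. The cited theorem gives part 2.

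Finally, $|T|\le\rho n/3$ implies that every assignment violates at least a third of the equations. It therefore violates at least a twelfth of the $4\rho n$ inequalities, each by one. Since $\|a\|_1=3$, averaging gives part 3. □

By parts 2 and 3, linear and sos-convex cuts cannot guarantee a factor below $1/36$ in (2) until the level is proportional to $n$.

## 4. Convex polynomial cuts for MICP

We return to the general problem (1). In this section and the next,

$$d\ge15,\qquad k=\lfloor(d+1)/16\rfloor .$$

Our cut is the sum of two polynomials. The first vanishes under linearization and is large at the points to be removed. The second restores convexity and has a bounded linearization.

### 4.1. CONSTRUCTION OF THE CUT

Call an affine function $\ell$ *admissible* if $\ell\le0$ on $C$ and $\ell\ge-1$ on $[0,1]^n$. The functions $0$, $-x_j$ and $x_j-1$ are admissible.

**LEMMA 4.1.** *If $L\in S^d(C)$ and $\ell_1,\dots,\ell_r$ are admissible, with $r\le d+1$, then $L\big(\prod_i(1+\ell_i)\big)\le1$.*

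*Proof.* Each $1+\ell_i$ is affine and nonnegative on $[0,1]^n$, so it is a nonnegative combination of $1$ and bound factors. For $\Pi=\prod_{i<r}(1+\ell_i)$, condition (4) gives $L(\Pi\ell_r)\le0$. Thus $L(\Pi(1+\ell_r))\le L(\Pi)$, and induction applies. □

The first polynomial is obtained from

$$\Phi(s,\tau)=\int_0^\tau r\,(1+s-r)^{2k}\,dr,$$

which has degree $2k+2$ and is divisible by $\tau$. Its lack of convexity can be corrected in the variable $\tau$ alone.

**LEMMA 4.2.** *For $(s,\tau)\in\mathbb R^2$ put $y=1+s-\tau$, $P=y^{2k}$ and $Q=2k\tau y^{2k-1}$. Then $\Phi_\tau=\tau P$ and*

$$\nabla^2\Phi+\begin{pmatrix}0&0\\0&3P+2|Q|\end{pmatrix}\succeq0 .$$

*Proof.* Differentiation gives $\Phi_\tau=\tau P$, $\Phi_{s\tau}=Q$ and $\Phi_{\tau\tau}=P-Q$. Integration by parts gives $\Phi_{ss}=(y+\tau)^{2k}-P-Q$, which is nonnegative by convexity of $y^{2k}$. The lower right entry of the matrix in the statement is at least $4P+|Q|$. It therefore suffices to prove $Q^2\le\Phi_{ss}(4P+|Q|)$.

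This is clear if $y=0$. Otherwise, with $q=Q/P$, it reads

$$\Big(1+\frac q{2k}\Big)^{2k}-1-q\ge\frac{q^2}{4+|q|}.$$

For $q\ge-2$, Bernoulli's inequality gives $(1+q/(2k))^k\ge1+q/2\ge0$, so the left side is at least $q^2/4$. For $q<-2$, it is at least $|q|-1\ge q^2/(4+|q|)$. □

Call $u:\mathbb R^n\to[0,\infty)$ a *$D$-penalty* if $u=0$ on $C$ and there are finitely many admissible $\ell_i$ and weights $\nu_i\ge0$ with

$$(1+u)^{4k}\le G\equiv\sum_i\nu_i(1+\ell_i)^{8k}\ \text{ on }\mathbb R^n,\qquad\sum_i\nu_i\le D.\tag{8}$$

A convex combination of $D$-penalties is a $D$-penalty, by convexity of the $4k$-th power. The maximum of $r$ such penalties is an $rD$-penalty, as is seen by adding their polynomials $G$.

Let $e_j$ be the distance from $x_j$ to $[0,1]$, and let $\psi_j=2e_j+e_j^2$. For admissible $\ell$,

$$(1+2\ell^+)^{4k}\le1+(1+\ell)^{8k},\qquad(1+\psi_j)^{4k}\le1+x_j^{8k}+(1-x_j)^{8k}.$$

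So $2\ell^+$ and $\psi_j$ are 3-penalties. We also record that

$$x_j(1-x_j)=-e_j-e_j^2\quad\text{if }x_j\notin[0,1].\tag{9}$$

**THEOREM 4.3.** *Let $s$ be affine, let $u$ be a $D$-penalty with polynomial $G$, and let $t=\sum_{j\le p}\lambda_jx_j(1-x_j)$, where $\lambda\ge0$ and $\sum_j\lambda_j\le1$. Suppose that on $\mathbb R^n$*

$$-t\le u,\qquad-1-\tfrac34u\le s\le t+\tfrac34u .\tag{10}$$

*Put $H=(1-t)^{k+2}$. Then*

$$f=k^2\,\Phi(s,2t)+22\big[(G+H)^2-(D+1)^2\big]\tag{11}$$

*has degree at most $16k$ and is convex on $\mathbb R^n$. The inequality $f\le0$ is generated by $S^d(C)$, and it cuts off every $x\in C$ with $k\,s(x)\ge4+\log_2(D+1)$.*

*Proof.* Write $\tau=2t$ and $F(x)=\Phi(s(x),\tau(x))$. The degrees of $F$, $G$ and $H$ are at most $4k+4$, $8k$ and $2k+4$, respectively. Hence $\deg f\le16k\le d+1$.

*Generation.* Let $L\in S^d(C)$. Both $F$ and

$$(G+H)^2-(G+1)^2=(H-1)(2G+H+1)$$

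have the form $tq$ with $\deg q\le10k+2\le d-1$. By (3), $L$ vanishes on both. Lemma 4.1 gives $L(G)\le D$ and $L(G^2)\le D^2$. Therefore $L(f)\le0$.

*Convexity.* Fix $x\in\mathbb R^n$, and put $\eta=1-t\ge3/4$ and $\zeta=1+u\ge1$. Let $y,P,Q$ be as in Lemma 4.2. From (10) and $t\le1/4$,

$$-\tfrac12-\tfrac34u\le y\le\eta+\tfrac34u,\qquad\text{so}\qquad|y|\le\eta\zeta .$$

We claim that

$$\max\{\eta^k,\ k|t|\eta^{k-1}\}\le\zeta^{2k}.\tag{12}$$

If $t\ge0$, both quantities on the left are terms of the binomial expansion of $(\eta+t)^k=1$. If $t<0$, then $k|t|\le\eta^k$, and $1\le\eta\le\zeta$ by (10). This proves (12). Together with $|y|\le\eta\zeta$ it gives

$$P\le\eta^k\zeta^{4k},\qquad|Q|\le4\eta^k\zeta^{4k},\qquad|\tau|P\le\frac2k\,\eta^{k+1}\zeta^{4k}.$$

Let $\Gamma=\nabla\tau\nabla\tau^T\succeq0$ and $\Lambda=-\nabla^2\tau\succeq0$. Since $s$ is affine, the chain rule and Lemma 4.2 yield

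$$\nabla^2F\succeq-(3P+2|Q|)\Gamma-\tau P\Lambda\succeq-\zeta^{4k}\Big(11\eta^k\Gamma+\frac2k\eta^{k+1}\Lambda\Big).$$

On the other hand,

$$\nabla^2H=\frac{(k+2)(k+1)}4\,\eta^k\Gamma+\frac{k+2}2\,\eta^{k+1}\Lambda\succeq0 .$$

Comparing coefficients and using $\zeta^{4k}\le G$, we obtain $k^2\nabla^2F\succeq-44\,G\,\nabla^2H$. Since $G$ and $H$ are nonnegative and convex,

$$\nabla^2\big[(G+H)^2\big]\succeq2(G+H)(\nabla^2G+\nabla^2H)\succeq2G\,\nabla^2H .$$

It follows that $\nabla^2f\succeq0$.

*Separation.* Let $x\in C$ satisfy $ks\ge4+\log_2(D+1)$. Here $u=0$, so $1/k\le s\le t\le1/4$. The integrand of $\Phi$ is nonnegative on $[0,\tau]$. Restrict the integral to $[0,1/k]$ and use $1+r\ge2^r$ for $0\le r\le1$. This gives

$$k^2F\ge\tfrac12(1+s-1/k)^{2k}\ge4^{ks}/8\ge32(D+1)^2 .$$

Hence $f(x)>0$. □

### 4.2. THE MAIN THEOREM

**THEOREM 4.4.** *Let $d\ge15$, and let $M$ be any nonempty level-$d$ relaxation of (1). Then (6) is a valid inequality of degree at most $d+1$ that is convex on $\mathbb R^n$. It cuts off $\bar x$ in each of the following cases:*

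1. *$\bar x\notin N(M)$;*
2. *there is no random vector $X\in B$ with $\mathbb EX=\bar x$ that satisfies (2).*

*In particular, every point of $J(M)$ is the mean of such a random vector.*

*Proof.* By Lemma 2.2 we must show that $\bar x\notin J(M)$. In case 1 this follows from $J(M)\subseteq N(M)$. In case 2 we may assume that $\bar x\in C$. Put $\varepsilon=36/k$.

*Step 1: duality.* In (2) it is enough to consider $\ell=a\bullet x-b$ with $\|a\|_1=1$ and $\max_C\ell=0$. These functions are admissible. The probability measures on $B$ with mean $\bar x$ form a weakly compact set, and each condition $\mathbb E\,\ell(X)^+\le\varepsilon$ is weakly closed. So finitely many of these conditions, say for $\ell_i=a^i\bullet x-b_i$, $i=1,\dots,r$, are already inconsistent. Equivalently, the compact convex set

$$\operatorname{conv}\{(x,\ell_1(x)^+,\dots,\ell_r(x)^+)\mid x\in B\}$$

is disjoint from $\{\bar x\}\times(-\infty,\varepsilon]^r$. Strict separation gives weights $w\ge0$ and an affine function $\sigma$ with

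$$\sigma\le V\equiv\sum_iw_i\ell_i^+\ \text{ on }B,\qquad\sigma(\bar x)>\varepsilon\sum_iw_i .\tag{13}$$

As $\bar x\in\operatorname{conv}B$, we have $w\ne0$. Normalize so that $\sum_iw_i=1$.

*Step 2: bounding the coefficients.* Put $\omega_j=\sum_iw_i|a^i_j|$. Then $\sum_j\omega_j=1$, and $V$ is $\omega_j$-Lipschitz in $x_j$. Let $\sigma_j$ be the coefficient of $x_j$ in $\sigma$.

If $\sigma_j>\omega_j$, add $(\sigma_j-\omega_j)(1-x_j)$ to $\sigma$. This does not decrease $\sigma(\bar x)$. For $x\in B$, let $x'\in B$ be obtained by setting $x_j=1$. The new value at $x$ is

$$\sigma(x')-\omega_j(1-x_j)\le V(x')-\omega_j(1-x_j)\le V(x),$$

so (13) is preserved. If $\sigma_j<-\omega_j$, add $(-\sigma_j-\omega_j)x_j$ and argue in the same way with $x_j=0$. We may thus assume that $|\sigma_j|\le\omega_j$ for all $j$.

*Step 3: extension to $\mathbb R^n$.* Let $x\in\mathbb R^n$, and let $\hat x$ be a nearest point of $B$. For $j>p$ we have $|x_j-\hat x_j|=e_j\le2\psi_j$. For $j\le p$,

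$$|x_j-\hat x_j|\le2x_j(1-x_j)+2\psi_j .$$

On $[0,1]$ this says that $\min\{x_j,1-x_j\}\le2x_j(1-x_j)$, and elsewhere it follows from (9). Hence

$$\sigma(x)\le V(x)+2\sum_j\omega_j|x_j-\hat x_j|\le V(x)+4\sum_{j\le p}\omega_jx_j(1-x_j)+4\sum_j\omega_j\psi_j .\tag{14}$$

Define

$$s=\frac\sigma6,\qquad t=\frac23\sum_{j\le p}\omega_jx_j(1-x_j),\qquad u=\frac19\sum_iw_i(2\ell_i^+)+\frac89\sum_j\omega_j\psi_j .$$

The function $u$ is a convex combination of 3-penalties. Inequality (14) says that $s\le t+\frac34u$, and (9) gives $-t\le u$. Since $\sigma(\bar x)>0$ and $|x_j-\bar x_j|\le1+e_j$, we also have $\sigma\ge-1-\sum_j\omega_je_j$. Therefore $s\ge-1-\frac34u$.

Theorem 4.3 now applies with $D=3$. As $k\,s(\bar x)>6$, the inequality $f\le0$ cuts off $\bar x$. It is generated by $S^d(C)$, and hence by $M$. □

### 4.3. LIMITS OF THE METHOD

The order $1/d$ in (2) cannot be improved for $M^d(C)$, and therefore not for $S^d(C)$. The example is a variant of the cropped cube of Chvátal, Cook and Hartmann [5].

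**PROPOSITION 4.5.** *Let $p=n=48d^2$ and $C=\{x\in[0,1]^n\mid\|x-\bar x\|_1\le d/2\}$, where $\bar x=(\frac12,\dots,\frac12)$. Then $\bar x\in J(M^d(C))$. For every random $X\in\{0,1\}^n$, some inequality $a\bullet x\le b$ valid for $C$, with $a\neq0$, has*

$$\mathbb E(a\bullet X-b)^+\ge\frac{\|a\|_1}{96d}.$$

*Proof.* Let $L$ be expectation under the uniform distribution on $\{0,1\}^n$. After conditioning on at most $d$ coordinates, the mean lies in $C$. This gives (4). The other constraints of $M^d(C)$ hold for any distribution on $\{0,1\}^n$. Thus $L\in M^d(C)$, and Jensen's inequality shows that $\bar x\in J(M^d(C))$.

For every $a\in\{-1,1\}^n$, the inequality $a\bullet(x-\bar x)\le d/2$ is valid for $C$. Choose $a$ uniformly and independently of $X$. Then $Z=2a\bullet(X-\bar x)$ is a sum of $n$ independent signs. From $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$, Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{n/3}=4d$. By symmetry, $\mathbb EZ^+\ge2d$. The average violation is therefore $\frac12\mathbb E(Z-d)^+\ge d/2=n/(96d)$. □

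Theorem 4.4 also implies that the method is computationally hard. Let $C$ be given by the clause inequalities of a formula with three literals in each clause. If the formula is satisfiable, then $J(S^d(C))\ne\emptyset$. If $J(S^d(C))\ne\emptyset$, then (2) yields an assignment satisfying a fraction at least $1-108/k$ of the clauses. Håstad [11] proved that, for any $\delta>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which at most a fraction $7/8+\delta$ can be satisfied. So deciding whether $J(S^d(C))$ is nonempty is NP-hard for every sufficiently large fixed $d$.

## 5. Convex polynomial cuts for packing problems

Condition (2) controls each constraint separately. When violated constraints can be repaired locally, Theorem 4.3 also bounds the distance to the integer hull.

**THEOREM 5.1.** *Let $p=n$ and $C=\{x\in[0,1]^n\mid a^i\bullet x\le b_i,\ i=1,\dots,m\}$, with nonnegative integer data. Suppose that $\|a^i\|_1\le\kappa$ for all $i$ and that each variable occurs in at most $\Delta$ rows, where $\kappa,\Delta\ge1$. For $d\ge15$ put*

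$$\varepsilon=6\kappa(6+\log_2\Delta)/k .$$

*For every $c$ with $\|c\|_1=1$, one convex inequality generated by $S^d(C)$ implies, for $x\in C$, that $c\bullet x\le\max_{z\in\mathcal C}c\bullet z+\varepsilon$. Consequently, every point of $J(S^d(C))$ is within $\ell_\infty$-distance $\varepsilon$ of $\mathcal C$.*

*Proof.* Rows with $b_i>\kappa$ are redundant and may be dropped. Then $\ell_i=(a^i\bullet x-b_i)/\kappa$ is admissible. Put

$$u_i=\ell_i^++\frac1{2\kappa}\sum_la^i_l\psi_l,\qquad\mu_j=\max_{i:\,a^i_j>0}u_i,$$

where an empty maximum is zero. Each $u_i$ is a convex combination of $2\ell_i^+$, the $\psi_l$ and $0$. So it is a 3-penalty, and $\mu_j$ is a $3\Delta$-penalty.

For $x\in\mathbb R^n$, let $\pi$ be its nearest point in $[0,1]^n$. Note that $\ell_i(\pi)\le u_i(x)$. Set $\hat x_j=1$ if $\pi_j>1-1/(2\kappa)$ and $a^i\bullet\pi\le b_i+1/2$ for every row containing $j$. Otherwise set $\hat x_j=0$. A row containing a variable that is set to one satisfies

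$$a^i\bullet\hat x<a^i\bullet\pi+\tfrac12\le b_i+1,$$

and the other rows have $a^i\bullet\hat x=0$. By integrality, $\hat x$ is feasible.

If $\hat x_j=1$, or if $\pi_j\le1-1/(2\kappa)$, then $|\pi_j-\hat x_j|\le2\kappa\pi_j(1-\pi_j)$. In the remaining case, $2\kappa\mu_j(x)>1$. By (9), $\pi_j(1-\pi_j)=x_j(1-x_j)+e_j+e_j^2$. So in all cases

$$|x_j-\hat x_j|\le2\kappa\big(x_j(1-x_j)+\psi_j+\mu_j\big).\tag{15}$$

Let $\theta=\max_{z\in\mathcal C}c\bullet z$, and define

$$s=\frac{c\bullet x-\theta}{6\kappa},\qquad t=\frac13\sum_j|c_j|x_j(1-x_j),\qquad u=\frac12\sum_j|c_j|(\psi_j+\mu_j).$$

Then $u$ is a $3\Delta$-penalty. From $c\bullet\hat x\le\theta$ and (15) we get $s\le t+\frac23u$. The other inequalities in (10) follow from (9) and from $c\bullet x-\theta\ge-1-\sum_j|c_j|e_j$.

Since $4+\log_2(3\Delta+1)\le6+\log_2\Delta$, Theorem 4.3 gives the required inequality. The distance bound follows from the duality of the $\ell_1$ and $\ell_\infty$ norms. □

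For the edge formulation of the stable set problem, $\kappa=2$. Thus convex cuts of level $O(\varepsilon^{-1}\log n)$ approximate the stable set polytope of every graph on $n$ vertices within $\ell_\infty$-distance $\varepsilon$. For graphs of bounded degree, level $O(1/\varepsilon)$ suffices.

## 6. Conclusions

The strength of convex polynomial cuts depends on how their convexity is certified. With coefficientwise or sum-of-squares certificates, they remove no point from the projection of the corresponding semidefinite relaxation. With the full cone of convex polynomials, the Sherali–Adams and Stubbs–Mehrotra relaxations have worst-case error $\Theta(1/d)$ in the sense of (2), uniformly in the dimension.

We have not optimized the constants, and we do not obtain an efficient algorithm. Two questions remain. Proposition 4.5 does not cover $\Sigma^d(C)$, for which a better rate may hold. It would also be useful to identify problem classes for which cuts of the form (11) can be found efficiently.

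## References

1. Ahmadi, A.A., Olshevsky, A., Parrilo, P.A. and Tsitsiklis, J.N. (2013), NP-hardness of deciding convexity of quartic polynomials and related problems. *Mathematical Programming*, 137: 453–476.
2. Balas, E., Ceria, S. and Cornuéjols, G. (1993), A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58: 295–324.
3. Billionnet, A., Elloumi, S. and Plateau, M.-C. (2009), Improving the performance of standard solvers for quadratic 0–1 programs by a tight convex reformulation: the QCR method. *Discrete Applied Mathematics*, 157: 1185–1197.
4. Blekherman, G. (2009), Convex forms that are not sums of squares. arXiv:0910.0656.
5. Chvátal, V., Cook, W. and Hartmann, M. (1989), On cutting-plane proofs in combinatorial optimization. *Linear Algebra and its Applications*, 114/115: 455–499.
6. Elloumi, S., Lambert, A. and Lazare, A. (2019), Solving unconstrained 0–1 polynomial programs through quadratic convex reformulation. arXiv:1901.07904.
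7. Friedman, J., Kahn, J. and Szemerédi, E. (1989), On the second eigenvalue of random regular graphs. *Proceedings of STOC*, 587–598.
8. Fujie, T. and Kojima, M. (1997), Semidefinite programming relaxation for nonconvex quadratic programs. *Journal of Global Optimization*, 10: 367–380.
9. Grigoriev, D. (2001), Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259: 613–622.
10. Hammer, P.L. and Rubin, A.A. (1970), Some remarks on quadratic programming with 0–1 variables. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4: 67–79.
11. Håstad, J. (2001), Some optimal inapproximability results. *Journal of the ACM*, 48: 798–859.
12. Karlin, A.R., Mathieu, C. and Nguyen, C.T. (2011), Integrality gaps of linear and semi-definite programming relaxations for knapsack. *Proceedings of IPCO*, 301–314.
13. Lasserre, J.B. (2002), An explicit equivalent positive semidefinite program for nonlinear 0–1 programs. *SIAM Journal on Optimization*, 12: 756–769.
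14. Lasserre, J.B. (2009), Convexity in semialgebraic geometry and polynomial optimization. *SIAM Journal on Optimization*, 19: 1995–2014.
15. Laurent, M. (2003), A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming. *Mathematics of Operations Research*, 28: 470–496.
16. Lovász, L. and Schrijver, A. (1991), Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1: 166–190.
17. Raghavachari, M. (1969), On connections between zero-one integer programming and concave programming under linear constraints. *Operations Research*, 17: 680–684.
18. Schoenebeck, G. (2008), Linear level Lasserre lower bounds for certain k-CSPs. *Proceedings of FOCS*, 593–602.
19. Sherali, H.D. and Adams, W.P. (1990), A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3: 411–430.
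20. Slot, L. and Laurent, M. (2023), Sum-of-squares hierarchies for binary polynomial optimization. *Mathematical Programming*, 197: 621–660.
21. Stubbs, R.A. and Mehrotra, S. (1999), A branch-and-cut method for 0–1 mixed convex programming. *Mathematical Programming*, 86: 515–532.
22. Stubbs, R.A. and Mehrotra, S. (2002), Generating convex polynomial inequalities for mixed 0–1 programs. *Journal of Global Optimization*, 24: 311–332.
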